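# The highest frequency of an irregular map: minimax rates for the spectral adjustment for spatial confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-parametric spectral adjustment for areal data lets the treatment coefficient vary smoothly with the eigenvalues of the graph Laplacian, and reports its value at the largest eigenvalue as the causal effect. We ask how precisely this value can be estimated in the Gaussian conditionally autoregressive model with a nugget, and find that the answer depends on the map. If the coefficient has smoothness $s$ relative to the range of the spectrum, the minimax error on a square grid of $n$ cells has order $n^{-s/(2s+1)}$. On a periodic Poisson–Voronoi map of about $n$ regions it has order $(\log\log n/\log n)^s$, for every $s>1/2$. If the coefficient is exactly a cubic spline with $K\ge2$ equal knot intervals, the two rates are $n^{-1/2}$ and $n^{-1/(2K)+o(1)}$. The reason is that the top eigenvectors of the Voronoi map concentrate on the few regions with the most neighbors. For coefficients of smoothness $s$, polynomial rates also fail when the Voronoi Laplacian is normalized by degree, and on a periodic grid with randomly missing cells.

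## 1 Introduction

Observational studies of environmental exposures often use data aggregated to counties or districts, where unmeasured spatial variables may affect both treatment and response. Adding a spatial random effect can change the estimated effect (Reich et al., 2006), and whether it reduces bias depends on the scales of the treatment and the confounder (Paciorek, 2010). Guan et al. (2023) turn this into a method. For areal data they treat the eigenvalues of the graph Laplacian as frequencies. Their recommended semi-parametric model assumes that confounding varies smoothly with frequency and vanishes at the largest eigenvalue. Prim et al. (2025) extend the approach to several exposures and outcomes. The simulations of Guan et al. use square grids, whereas their applications use Scottish districts and US counties. In this paper, we ask what the highest frequency of an irregular map is, and how much information it carries.

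Existing theory addresses other questions. Gilbert et al. (2025) and Datta and Stein (2025) study consistency for point-referenced data, and Tang et al. (2026) study identification in parametric models, including the bivariate areal models of Guan et al. The closest work is Huang (2026), who shows that an unconfounded highest graph frequency does not follow from the corresponding continuum assumption. Huang also derives minimax rates when confounding and the signal-to-noise ratio are governed by powers of the mode index. We instead grant the graph assumption and derive the available information from the geometry of the map. The problem becomes regression at the endpoint of a design formed by the eigenvalues. Designs that thin out near the target are known to give slow rates (Gaïffas, 2005), so the main task is to find the design that a map produces.

Some features of this design are known. Rivin (2014) observed numerically that the top Laplacian eigenvectors of random Delaunay graphs, the adjacency graphs of Voronoi maps, are localized. Bonnet and Chenavier (2020) proved that the largest degree concentrates on two values, by excluding groups of five nearby vertices of extreme degree; Bonnet and Gordon (2025) give another proof. We need to exclude even pairs, over a growing range of degrees. On percolation graphs, the scarcity of eigenvalues near a spectral edge is known as a Lifshitz tail (Kirsch and Müller, 2006).

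We show that each top eigenvalue of a periodic Poisson–Voronoi map is a number of neighbors plus one, up to a vanishing error, and we prove the localization observed by Rivin at this edge of the spectrum. We then compare the minimax error on this map with that on a grid under three readings of smoothness. Finally, we show that normalizing or bounding the degrees need not restore a polynomial rate. Proofs are in the Supplementary materials.

## 2 Discrete-space modeling framework

### 2.1 The semi-parametric CAR model

Let $\mathbf A$ be the adjacency matrix of a map, $\mathbf D$ the diagonal matrix of degrees (numbers of neighbors), and $\mathbf R=\mathbf D-\mathbf A$. We list the eigenvalues of $\mathbf R$ and the degrees in decreasing order:
$$\omega_{\max}=\omega_1\ge\omega_2\ge\cdots,\qquad \Delta=d_1\ge d_2\ge\cdots .$$
Let $X_j^*$, $Y_j^*$ and $M_j$ be the coordinates of the treatment, the response and the vector of ones in an orthonormal eigenbasis. We use the semi-parametric model of Guan et al. (2023), with the conditionally autoregressive (CAR) distribution of Leroux et al. (2000) for the treatment. Independently over $j$,
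$$
X_j^*\sim \mathrm{Normal}\Big(0,\frac{\sigma_x^2}{1-\lambda_x+\lambda_x\omega_j}\Big),\qquad
Y_j^*\mid X_j^*\sim \mathrm{Normal}\Big(\beta_0M_j+\beta(\omega_j)X_j^*,\ \frac{\sigma_z^2}{1-\lambda_z+\lambda_z\omega_j}+\sigma^2\Big). \tag{1}
$$
Here $\beta(\omega)=\beta_x+\alpha(\omega)$, where $\beta_x$ is the causal effect and $\alpha$ is the contribution of the confounder. The identifying assumption is $\alpha(\omega_{\max})=0$, so $\beta_x=\beta(\omega_{\max})$.

The parameters $\sigma_x,\sigma_z,\sigma>0$ and $\lambda_x,\lambda_z\in(0,1)$ are fixed. Hence $\mathrm{Var}(X_j^*)\asymp(1+\omega_j)^{-1}$ and $\mathrm{Var}(Y_j^*\mid X_j^*)\asymp1$.

### 2.2 Smoothness and minimax error

Fix $s,\Lambda>0$, put $m=\lceil s\rceil$, and consider functions on $[0,\omega_{\max}]$ with
$$|\beta^{(m-1)}(\omega)-\beta^{(m-1)}(\omega')|\le \Lambda W^{-s}|\omega-\omega'|^{s-m+1}. \tag{2}$$
We study three classes.

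- The *absolute* class $\mathcal A_s$ is (2) with $W=1$.
- The *relative* class $\mathcal R_s$ is (2) with $W=\omega_{\max}$, so smoothness is measured after rescaling the spectrum to $[0,1]$.
- The *spline* class $\mathcal S_K$ consists of all cubic splines with a fixed number $K\ge2$ of equal knot intervals on $[0,\omega_{\max}]$. In this class a model with $K+3$ B-splines is exactly correct.

The minimax error over a class $\mathcal F$ is
$$\mathcal E(\mathcal F)=\inf_{\hat\beta}\ \sup_{\beta_0\in\mathbb R,\ \beta\in\mathcal F}\{\mathrm E(\hat\beta-\beta_x)^2\}^{1/2}.$$
It is computed given the map, so it is random when the map is. Our lower bounds allow the variance parameters to be known, and our estimators do not use them. Positive constants $c,C$ may change between occurrences and do not depend on the size or realization of the map.

### 2.3 Bounds from the eigenvalues

Let $N(h)=\#\{j:\omega_j>\omega_{\max}-h\}$. The following bounds hold on every map (Supplemental Section S1).

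**Lemma 1.** *Let $0<h\le\omega_{\max}/2$ and let $\mathcal F$ be the class (2).*

*(a) We have*
$$\mathcal E(\mathcal F)\ge c\min\Big\{\Big(\frac hW\Big)^s,\sqrt{\frac{1+\omega_{\max}}{N(h)}}\Big\},\qquad \mathcal E(\mathcal S_K)\ge c\sqrt{\frac{1+\omega_{\max}}{N(\omega_{\max}/K)}}.$$

*(b) Suppose $[\omega_{\max}-h,\omega_{\max}]$ contains $m$ intervals at mutual distances at least $\gamma h$, each holding at least $N_0\ge3$ eigenvalues. Then*
$$\mathcal E(\mathcal F)\le C_\gamma\Big\{\Big(\frac hW\Big)^s+\sqrt{\frac{1+\omega_{\max}}{N_0}}\Big\}.$$
*If one interval lies within $\varepsilon h$ of $\omega_{\max}$, with $\varepsilon\le1$, the first term may be multiplied by $\varepsilon^{\min(s,1)}$. For $\mathcal S_K$, the bound holds without the first term when $m=4$ and $h=\omega_{\max}/K$.*

## 3 Regular maps

The square grid gives the usual rates of curve estimation, but one change to the map can destroy them (Supplemental Section S2).

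**Theorem 1.** *Consider a square grid of $n$ cells with rook adjacency, and let $s>0$.*

*(a) As $n\to\infty$, $\mathcal E(\mathcal A_s)\asymp\mathcal E(\mathcal R_s)\asymp n^{-s/(2s+1)}$ and $\mathcal E(\mathcal S_K)\asymp n^{-1/2}$.*

*(b) Merge one interior $2\times2$ block into a single region. Then $\mathcal E(\mathcal A_s)$, $\mathcal E(\mathcal R_s)$ and, for $K\ge9$, $\mathcal E(\mathcal S_K)$ are bounded away from zero uniformly in $n$.*

The merged region creates one eigenvalue above the rest of the spectrum, and the identifying assumption moves to that eigenvalue. A realistic map has many irregularities, which might together supply enough high frequencies. We examine this next.

## 4 Irregular maps

Place a Poisson process of intensity one on a square torus of area $n$, and take its Voronoi cells as the regions. Regions are adjacent if they share an edge. Let $H_k$ be the number of regions of degree $k$, and let $p_k$ be the probability that the typical planar Poisson–Voronoi cell has $k$ sides. We write w.h.p. for "with probability tending to one."

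### 4.1 Spatial representation of the highest frequencies

The largest degree is $\Delta\sim\log n/(2\log\log n)$ in probability (Bonnet and Chenavier, 2020). The large degrees determine the top of the spectrum (Supplemental Sections S3 and S4).

**Theorem 2.** *On the periodic Poisson–Voronoi map, w.h.p. every $j$ with $d_j\ge\Delta-\Delta^{3/4}$ satisfies*
$$0\le\omega_j-(d_j+1)\le\Delta^{-1/4},$$
*and every unit eigenvector for $\omega_j$ has at least $1-2/\Delta$ of its squared norm on regions of degree exactly $d_j$.*

On a grid the top eigenvector is a checkerboard pattern extending across the map. On a Voronoi map the top eigenvectors compare the regions of largest degree with their neighbors. The assumption $\alpha(\omega_{\max})=0$ therefore concerns a few particular places.

### 4.2 Estimation of the causal effect

Our main result is proved in Supplemental Section S5.

**Theorem 3.** *Consider model (1) on the periodic Poisson–Voronoi map.*

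*(a) For every $s>1/2$, w.h.p.*
$$c\Big(\frac{\log\log n}{\log n}\Big)^s\le\mathcal E(\mathcal R_s)\le C\Big(\frac{\log\log n}{\log n}\Big)^s .$$
*For $0<s\le1/2$ the upper bound still holds, and $1/\mathcal E(\mathcal R_s)=O_P\{(\log n/\log\log n)^{1/2}\}$.*

*(b) For every fixed $K\ge2$, $\mathcal E(\mathcal S_K)=n^{-1/(2K)+o_P(1)}$.*

*(c) Let $s>0$. Along any sequence $n\to\infty$, $\mathcal E(\mathcal A_s)\to0$ in probability if and only if $H_\Delta/\Delta\to\infty$ in probability. Along $n=k^\theta/p_k$, with $k\to\infty$ and $\theta\in(0,2)$ fixed, this holds if and only if $\theta>1$.*

Part (b) concerns a correctly specified finite-dimensional model. With ten B-splines on equally spaced knots, the best rate falls from $n^{-1/2}$ on the grid to $n^{-1/14+o(1)}$.

Part (c) shows that a larger map can be worse than a smaller one. When a new record degree appears, the target moves to a frequency with very few eigenvalues. This happens again and again, so no estimator is uniformly consistent over $\mathcal A_s$ as $n\to\infty$.

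## 5 Normalized Laplacians and bounded degrees

Since large degrees drive these results, one might replace $\mathbf R$ in (1) by $\mathbf D^{-1/2}\mathbf R\mathbf D^{-1/2}$. After the data are rescaled by $\mathbf D^{1/2}$, this matrix diagonalizes the CAR model with precision $\mathbf D-\lambda\mathbf A$. One might also expect maps of bounded degree to behave like the grid. Neither change guarantees a polynomial rate (Supplemental Section S6).

**Theorem 4.** *Consider model (1) with either*

*(i) the normalized Laplacian of the periodic Poisson–Voronoi map, or*

*(ii) the Laplacian of a periodic rook grid of $n$ cells, each deleted independently with a fixed probability in $(0,1)$.*

*For every $s>0$ there is a deterministic sequence $n\to\infty$ along which, w.h.p., both $\mathcal E(\mathcal A_s)$ and $\mathcal E(\mathcal R_s)$ exceed $(\log n)^{-6s-8}$.*

## 6 Discussion

The same assumption, smooth confounding that vanishes at the largest eigenvalue, is informative on a grid and only weakly informative on a Voronoi map. Simulations on grids may therefore overstate what the adjustment can achieve on irregular maps. The lower bounds cover all estimators, including posterior means. They persist if $|\alpha|$ is required to be nonincreasing, because the alternatives in Section S1 have this property.

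The asymptotic formulas should not be used as numerical predictions. For $n=10^6$, Bonnet and Chenavier (2020) find that $\Delta$ is usually 15 or 16, while its first-order formula gives 2.6. Lemma 1 is not asymptotic, and it suggests a check that needs no response data: count the eigenvalues in the last knot interval. If there are few, a narrow posterior interval for $\beta_x$ relies on extrapolation through the prior. An alternative is to assume explicitly that $\alpha=0$ above a positive cutoff. With $N_0\ge3$ eigenvalues above it, their pooled slope has error at most $C\{(1+\omega_{\max})/N_0\}^{1/2}$.

We have treated Gaussian responses with a positive nugget, and random maps without boundary. Theorem 4 holds along a subsequence and its exponent is not optimized. The exact rates in its two settings remain open.

---

# Supplementary materials

## S1 Bounds for a given map

*Proof of Lemma 1(a).* Set $\beta_0=0$ and compare $\beta=0$ with
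$$\beta(\omega)=a\{(\omega-\omega_{\max}+h)_+/h\}^s.$$
The second function satisfies (2) if $0<a\le c(h/W)^s$. The two effects differ by $a$. Only $N(h)$ coordinates are affected, all with $\omega_j>\omega_{\max}/2$. Hence the Kullback–Leibler divergence between the joint laws of treatment and response is at most $Ca^2N(h)/(1+\omega_{\max})$.

If this is at most one, the two-point bound (Tsybakov, 2009, Section 2.2 and Theorem 2.2) gives $\mathcal E\ge ca$. Take the largest $a$ meeting both restrictions. For splines, use $h=\omega_{\max}/K$ and exponent 3; the alternative then belongs to $\mathcal S_K$ for every $a$. This argument applies equally to the normalized Laplacian.

*Proof of Lemma 1(b).* For each interval $I_l$ define
$$b_l=\sum_{\omega_j\in I_l}X_j^*Y_j^*\Big/\sum_{\omega_j\in I_l}X_j^{*2}.$$
The eigenvalues involved are positive, so their $M_j$ vanish. Put $u=(\omega_{\max}-\omega)/h$. Given the treatment, $b_l$ has mean $\int\beta(\omega_{\max}-hu)\,d\nu_l(u)$, where $\nu_l$ is a probability measure on the rescaled interval. Since $\mathrm E(1/\chi^2_{N_0})=1/(N_0-2)$, the expected conditional variance of $b_l$ is at most $C(1+\omega_{\max})/N_0$.

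Let $V_{ql}=\int u^q\,d\nu_l$ for $0\le q<m$. By multilinearity, $\det V$ is the integral of a Vandermonde determinant. The integrand has constant sign and modulus at least $\gamma^{m(m-1)/2}$. Thus $\|V^{-1}\|\le C_\gamma$.

Let $e_1=(1,0,\dots,0)^T$, $w=V^{-1}e_1$ and $\hat\beta=\sum_lw_lb_l$. This estimator is conditionally unbiased when $\beta$ is a polynomial of degree less than $m$ on $[\omega_{\max}-h,\omega_{\max}]$, which proves the spline bound. Under (2), the Taylor remainder at $\omega_{\max}$ is at most $C(h/W)^su^s$, which bounds the bias by $C_\gamma(h/W)^s$.

If $\nu_1$ is supported on $[0,\varepsilon]$, then $|Ve_1-e_1|\le C\varepsilon$, so $|w-e_1|\le C_\gamma\varepsilon$. The bias is then at most $C_\gamma(h/W)^s(\varepsilon^s+\varepsilon)$. ∎

## S2 The square grid

*Proof of Theorem 1.* For $n=q^2$ the eigenvalues are
$$8-4\sin^2\frac{\pi a}{2q}-4\sin^2\frac{\pi b}{2q},\qquad1\le a,b\le q.$$
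Counting lattice points gives $N(h)\sim nh/(4\pi)$ when $h\to0$ and $nh\to\infty$. Lemma 1 with $h=n^{-1/(2s+1)}$ gives the first two rates. Every fixed subinterval of $(0,8)$ holds order $n$ eigenvalues, which gives the spline rate.

The merged region has eight neighbors. A star with eight edges has Laplacian eigenvalue 9, so $9\le\omega_1\le2\Delta=16$. Each neighbor touched exactly one of the four merged cells. Deleting the merged region's row and column therefore leaves a principal submatrix of the grid Laplacian, and interlacing gives $\omega_2\le8$. Thus $N(1)=1$, and $N(\omega_{\max}/K)=1$ for $K\ge9$. Apply Lemma 1(a). ∎

## S3 A Voronoi cell with many neighbors

Let $\Pi$ be a unit Poisson process in the plane, and let $D$ be the degree of the origin in the Voronoi map of $\Pi\cup\{0\}$. Then $p_k=\Pr(D=k)$. Proposition 6 of Bonnet and Chenavier (2020) states that, for large $k$,
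$$p_k\le Ck^{-2}p_{k-1},\qquad c^kk^{-2k}\le p_k\le C^kk^{-2k}. \tag{3}$$
Throughout this section $k$ is large, $\ell=\log k$ and $r=k^{-1/2}/\ell$. We write $B(x,t)$ for the disc with center $x$ and radius $t$.

### S3.1 The inverted polygon

Almost surely, two points are neighbors exactly when they lie on the boundary of an empty open disc. As in Calka and Schreiber (2005), apply the inversion $z\mapsto z/|z|^2$. It maps $\Pi$ to a Poisson process with intensity $\mu(dz)=|z|^{-4}dz$, and maps discs with $0$ on their boundary to half-planes. The neighbors of the origin become the vertices of the convex hull $Q$ of the inverted process.

By the Mecke formula, on $k$-gons with $0$ in their interior, $Q$ has density
$$e^{-\mu(Q^c)}\quad\text{with respect to }\mu^{\otimes k}/k!. \tag{4}$$
Given $Q$, the remaining points form a Poisson process of intensity $\mu$ inside it.

The *ear* over an edge of a convex polygon is the region beyond that edge and between the extensions of the two adjacent edges. Call an ear $T$ *small* if it is a triangle with $\operatorname{diam}T\le\operatorname{dist}(0,T)$ and $\mu(T)\le1$.

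List the vertices $v_i$ of $Q$ cyclically. Let $g_i$ be the length of the longer edge at $v_i$. Let $T_i$ be the ear over $v_{i-1}v_{i+1}$ after $v_i$ is deleted, so that $v_i\in T_i$. Call $v_i$ *regular* if $T_i$ is small and
$$\mu(T_i)\ge c_0k^{-2},\qquad |v_i|\le C_0\ell k^{-1/2},\qquad c_0\ell^{-2}k^{-3/2}\le g_i\le C_0\ell^2k^{-3/2}.$$

**Lemma 2.** *For suitable $c_0,C_0$, given $D=k$, with probability at least $1-3e^{-k}$ the polygon $Q$ contains $B(0,r)$ and has at least $9k/10$ regular vertices.*

*Proof.* We discard three events, each of probability at most $e^{-k}p_k$.

First, if $B(0,r)\not\subset Q$, then $\Pi$ misses a disc of diameter $1/r$ with $0$ on its boundary. It therefore misses one of six fixed equal sectors of $B(0,1/(2r))$. This has probability at most $6e^{-ck\ell^2}$.

Second, the probability that $\Pi$ has at least $k/100$ points in $B(0,k^{-200})$ is at most $\pi^kk^{-4k}$.

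Outside these events, all but $2k/100$ edges lie in $\{r\le|z|\le k^{200}\}$. By convexity, $\partial Q$ has length at most $2\pi t$ in any disc of radius $t$. Summing over dyadic annuli shows that $\int|dz|/|z|$ over these edges is at most $C\ell$. Hence all but $k/100$ of them contribute at most $C\ell/k$ each. An edge of length $g$ with endpoint $v$ contributes at least $\log(1+g/|v|)$. So all but $6k/100$ vertices satisfy $g_i\le C\ell|v_i|/k$.

Let $\Theta_i$ be the sum of the exterior angles at $v_{i-1},v_i,v_{i+1}$. Since $\sum_i\Theta_i=6\pi$, all but $k/100$ vertices satisfy $\Theta_i\le C/k$. When both bounds hold, $T_i$ is a triangle with base at most $2g_i$ and base angles summing to $\Theta_i$. Consequently
$$\mu(T_i)\le\frac{Cg_i^2}{k|v_i|^4}\le\frac{C\ell^2}{k^3|v_i|^2}\le\frac{C\ell^4}{k^2}, \tag{5}$$
and $T_i$ is small.

For the third event we use a deletion argument in the spirit of Bonnet et al. (2018). Suppose at least $k/100$ vertices have small ears with $\mu(T_i)\le ak^{-2}$. Choose $j=\lfloor k/500\rfloor$ of them at cyclic distances at least three, and delete them. The resulting polygon $Q'$ has $0$ in its interior, the chosen $T_i$ are ears of $Q'$, and $\mu(Q\setminus Q')\le j$. Integrate the deleted vertices out of (4) and sum over the at most $2^k$ choices of ears. By (3), the probability of this event is at most
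$$2^k(eak^{-2})^jp_{k-j}\le C^ka^jp_k.$$
This is at most $e^{-k}p_k$ for a sufficiently small constant $a$.

At least $9k/10$ vertices now satisfy both (5) and $\mu(T_i)>ak^{-2}$. The second bound in (5) gives $|v_i|\le C\ell k^{-1/2}$, and hence $g_i\le C\ell^2k^{-3/2}$. The first bound, with $|v_i|\ge r$, gives $g_i\ge c\ell^{-2}k^{-3/2}$. ∎

### S3.2 Consecutive degree probabilities

The next estimate also follows from the expansion of Hilhorst (2005). We give a direct proof.

**Lemma 3.** $p_{k+1}/p_k\asymp k^{-2}$.

*Proof.* The upper bound is in (3). For a $(k-1)$-gon, let $\mathcal T$ be its set of small ears with $\mu(T)\ge c_0k^{-2}$. Counting regular vertices with Lemma 2, and integrating one out of (4), gives
$$\tfrac k2\,p_k\le e\,\mathrm E\Big[\sum_{T\in\mathcal T}\mu(T);\ D=k-1\Big].$$

Now insert two points in an ear $T\in\mathcal T$. They produce a convex $(k+1)$-gon whenever they form a convex quadrilateral with the base of $T$. Such pairs have $\mu^{\otimes2}$-measure at least $c\mu(T)^2$, because the condition is affine invariant and the density of $\mu$ varies by a factor of at most 16 on $T$. Insertion increases the density (4), and each $(k+1)$-gon arises in at most $k+1$ ways. Therefore
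$$(k+1)p_{k+1}\ge c\,\mathrm E\Big[\sum_{T\in\mathcal T}\mu(T)^2;\ D=k-1\Big]\ge ck^{-1}p_k.\qquad∎$$

### S3.3 Isolation of large degrees

**Lemma 4.** *Given $D=k$, with probability at least $1-\exp(-k^{0.9})$ every $y\in\Pi\cap B(0,k)$ has degree at most $k/2$.*

*Proof.* We count separately the neighbors that $y$ does and does not share with the origin.

*Shared neighbors.* Condition on a polygon $Q$ as in Lemma 2, and dilate the inverted plane by $\sqrt k$. The intensity becomes $k|z|^{-4}$, and $Q\supset B(0,1/\ell)$. A regular vertex now has $|v|\le C\ell$ and $c\ell^{-2}/k\le g\le C\ell^2/k$. Put $\rho=k^{-1/50}$, and let $y'\in Q$ be the image of $y$.

Suppose a regular vertex $v$ is the image of a neighbor of $y$, and $|y'-v|\ge2\rho$. We show that this forces an unlikely hole inside $Q$.

In the original plane, center an empty disc through the two points at an interior point of their common Voronoi edge. Its closure avoids $0$. Its image is therefore an empty disc
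$$B=\{v+z:|z|^2<2t\langle z,\nu\rangle\},\qquad|\nu|=1,\quad t\ge\rho,$$
with $y'$ on its boundary. Let $a_\pm$ be the unit directions of the two edges of $Q$ leaving $v$. The adjacent vertices are not in $B$, so $\langle a_\pm,\nu\rangle\le g/(2t)$.

The unit direction $a$ from $v$ to $y'$ lies between $a_-$ and $a_+$, and $\langle a,\nu\rangle=|y'-v|/(2t)>g/(2t)$. Thus $\langle\cdot,\nu\rangle$ has an interior maximum on this arc of directions, so $\nu$ lies in the arc. The angles from $\nu$ to $a_\pm$ are each at least $\pi/2-g/\rho$, and their sum is less than $\pi$. Each is therefore at most $\pi/2+g/\rho$, which gives
$$\langle z,\nu\rangle\ge-|z|g/\rho\qquad\text{for all }z\in Q-v.$$

Taking $z=-\nu/\ell-v$ yields $-\langle v,\nu\rangle\ge1/(2\ell)$. Every $w\in B(0,1/(4\ell))$ then satisfies $\langle w-v,\nu\rangle\ge1/(4\ell)$ and $|w-v|\le C\ell$. It follows that the point $v+\rho\ell^{-4}(w-v)$ lies in $B$, and it lies in $Q$ by convexity. These points fill an empty disc of radius $\rho/(4\ell^5)$ inside $Q\cap B(0,C\ell)$.

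Such a disc contains a square of a fixed grid with side $\rho/(8\ell^5)$. At most $k$ of these squares lie in $Q\cap B(0,C\ell)$. Given $Q$, each is empty with probability at most $\exp(-ck\rho^2\ell^{-14})\le\exp(-k^{0.95})$.

If none is empty, then for every $y$, the regular vertices that are images of its neighbors lie in $B(y',2\rho)$. Their edges lie in $B(y',3\rho)$, where $\partial Q$ has length at most $6\pi\rho$. There are therefore at most $C\rho\ell^2k=o(k)$ of them. So $y$ has at most $k/10+o(k)$ shared neighbors.

*Other neighbors.* Put $t_0=\ell\sqrt k$. Outside an event of probability $Ck^2e^{-ck\ell^2}\le e^{-k}p_k$, every empty disc whose boundary meets $B(0,k)$ has radius at most $t_0$.

Call a set of $j$ points a *$t$-fan at $y$* if each lies with $y$ on the boundary of an open disc of radius at most $t$ that contains none of them. Let $F_j(t)$ be the Lebesgue volume of the ordered $t$-fans, divided by $j!$. If $\Pi\cap B(0,2)$ is a $1$-fan at $0$ of size $j$, then $D\ge j$. Scaling and (3) give
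$$F_j(t)=t^{2j}F_j(1)\le t^{2j}e^{4\pi}\Pr(D\ge j)\le(Ct^2/j^2)^j.$$

Given $Q$, the points not adjacent to $0$ form a Poisson process of intensity at most one. Take $j=\lceil k/10\rceil$. By the Mecke formula, the probability that $j$ of them form a $t_0$-fan at some $y\in\Pi\cap B(0,k)$ is at most $(k+\pi k^2)F_j(t_0)\le e^{-k}$.

Outside the discarded events, each $y$ has degree at most $k/5+o(k)$. ∎

## S4 Degrees and eigenvalues on the torus

Put $r_n=(\log n)^{0.6}$. Outside an event whose probability is smaller than every power of $1/n$, each disc of radius $r_n$ holds between $1$ and $Cr_n^2$ points. In that case the Delaunay graph is a triangulation with edges of length at most $2r_n$. It also equals the *local graph*, defined using only empty discs of radius at most $r_n$.

A point's local degree depends only on points within distance $2r_n$. The same agreement of degrees holds in the plane, within distance $\log n$ of the origin. We may therefore compute with local degrees and use Section S3 through the Mecke formula, with errors smaller than every power of $1/n$.

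### S4.1 Degree counts

Let $k_n=\max\{k:np_k\ge1\}$. By (3), $k_n\sim\log n/(2\log\log n)$. By Lemma 3,
$$(ck_n^2)^j\le np_{k_n-j}\le(Ck_n^2)^{j+1},\qquad0\le j\le k_n/2. \tag{6}$$

Fix $x\in(0,1)$ and let $xk_n\le k\le k_n+1$. Local degrees at locations more than $4r_n$ apart are independent. By Lemma 4, the expected number of closer pairs with both degrees equal to $k$ is at most $Cr_n^2np_k\exp(-k^{0.9})$, up to a negligible error. Hence
$$\mathrm EH_k\sim np_k,\qquad\mathrm{Var}(H_k)\le2np_k. \tag{7}$$

Also $n\sum_{k\ge k_n+2}p_k\to0$ by (3). Together with (6) and (7), this shows that w.h.p.
$$|\Delta-k_n|\le1,\qquad H_{k_n-j}\ge c_jk_n^{2j}\quad\text{for each fixed }j\ge1. \tag{8}$$

We further have
$$H_\Delta=O_P(\Delta^2). \tag{9}$$
To see this, fix a large $A$. If $np_{k_n}\ge A$, then with probability at least $1-3/A-o(1)$ we have $H_\Delta\le H_{k_n}+H_{k_n+1}$, and this sum has mean at most $Ck_n^2$. If $np_{k_n}<A$, then $H_{k_n-1}+H_{k_n}+H_{k_n+1}$ has mean at most $CAk_n^2$. Markov's inequality gives (9).

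### S4.2 Proof of Theorem 2

Every subgraph of a simple graph on the torus has at most three times as many edges as vertices, and hence a vertex of degree at most six. Removing such vertices in turn orients the edges with out-degrees at most six. A toroidal graph of maximum degree $d$ thus has $\mathbf A=\mathbf B+\mathbf B^T$, where $\mathbf B$ has row sums at most $6$ and column sums at most $d$. So
$$\|\mathbf A\|\le2\sqrt{6d}\le5\sqrt d. \tag{10}$$

Write $k=k_n$, and call a vertex a *hub* if its degree is at least $k_0=k-k^{0.8}$. By (6), the expected number of hubs is at most $\exp(Ck^{0.8}\log k)$. Lemma 4 and (8) then show that w.h.p. any two hubs are at distance at least $k_0>10r_n$. Their stars are disjoint, and no edge joins two stars.

We split off the stars, as Krivelevich and Sudakov (2003) do for sparse random graphs. Write $\mathbf R=\mathbf R_0+\mathbf R_1$, where $\mathbf R_0$ is the Laplacian of the edges at hubs. For a hub of degree $d$, take the unit vector proportional to $d$ at the hub, $-1$ at its neighbors and $0$ elsewhere. It is an eigenvector of $\mathbf R_0$ with eigenvalue $d+1$. Let $U$ be the span of these vectors and $P$ the projection onto $U$. On $U^\perp$ we have $\mathbf R_0\le1$.

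By (10), $\|\mathbf R_1\|\le k_0+5\sqrt k$. At most $Cr_n^2$ edges leave each star, so
$$\langle u,\mathbf R_1u\rangle\le Cr_n^2k_0^{-2}|u|^2\le k^{-0.79}|u|^2\qquad(u\in U). \tag{11}$$
Since $\mathbf R_1$ is positive semidefinite,
$$\langle u+w,\mathbf R_1(u+w)\rangle\le(1+\sqrt k)\langle u,\mathbf R_1u\rangle+(1+k^{-1/2})\langle w,\mathbf R_1w\rangle.$$
With respect to $U\oplus U^\perp$, it follows that
$$\mathbf R_0\le\mathbf R\le(\mathbf R_0|_U+2k^{-0.29}I)\oplus(k_0+7\sqrt k)I.$$
Because $k_0+7\sqrt k<\Delta-\Delta^{3/4}$, the min–max principle gives the eigenvalue claim.

Let $f=u+w$ be a unit eigenvector for one of these $\omega_j$, with $u\in U$ and $w\in U^\perp$. By (11), $\|\mathbf R_1P\|\le Ck^{0.105}$. Project the eigenvalue equation onto $U^\perp$. The gap between $\omega_j$ and $k_0+7\sqrt k$ is at least $k^{0.8}/2$, so $|w|\le Ck^{-0.695}$.

Projecting onto $U$ gives
$$|(\omega_j-\mathbf R_0)u|=|P\mathbf R_1f|\le k^{-0.79}+Ck^{-0.59}.$$
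Hence the component of $u$ on stars of degree other than $d_j$ has norm $O(k^{-0.59})$. The remaining component has a fraction $1/(d_j+1)$ of its squared norm away from its hubs. The norm of $f$ outside the regions of degree $d_j$ is therefore at most $(1+o(1))\Delta^{-1/2}$. ∎

## S5 Minimax error on the Voronoi map

*Proof of Theorem 3(a).* By Theorem 2 and (8), w.h.p. $N(1/2)=H_\Delta$. For the class (2), Lemma 1(a) gives
$$\mathcal E\ge c\min\{W^{-s},(\Delta/H_\Delta)^{1/2}\}. \tag{12}$$
With $W=\omega_{\max}\sim\Delta$, this and (9) prove both lower bounds.

For the upper bound, use the $m$ groups of eigenvalues belonging to the degrees $k_n-j$, for $j=m+1,\dots,2m$. They lie within $h=2m+2$ of $\omega_{\max}$ and are at least $1/2$ apart. By (8), each holds at least $c\Delta^{2m+2}$ eigenvalues. Lemma 1(b) gives $\mathcal E(\mathcal R_s)\le C\Delta^{-s}$.

*Proof of (b).* Fix $x\in(0,1)$. By (3) and (7), the number of degrees above $x\Delta$ is $n^{1-x+o_P(1)}$. Weyl's inequality and (10) give $|\omega_j-d_j|\le5\sqrt\Delta$ for all $j$. Therefore
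$$\#\{j:\omega_j>x\omega_{\max}\}=n^{1-x+o_P(1)}.$$
Taking $x=\tau=1-1/K$ in Lemma 1(a) proves the lower bound.

For small fixed $\eta>0$, each of the intervals
$$\big((\tau+2l\eta)\omega_{\max},\ (\tau+(2l+1)\eta)\omega_{\max}\big],\qquad l=0,1,2,3,$$
w.h.p. holds at least $n^{1/K-7\eta}$ eigenvalues. Lemma 1(b) proves the upper bound, since $\eta$ is arbitrary.

*Proof of (c).* Necessity follows from (12) with $W=1$. Conversely, suppose $H_\Delta/\Delta\to\infty$ in probability. Since $H_{k_n+1}=O_P(1)$, w.h.p. $\Delta\le k_n$. By (8), $H_{\Delta-j}/\Delta\to\infty$ in probability for $0\le j<m$. Apply Lemma 1(b) to these $m$ groups, with $h=m$ and $\varepsilon=\Delta^{-1/4}$. Both terms tend to zero.

If $n=k^\theta/p_k$, then $np_{k+1}\le Ck^{\theta-2}\to0$. By (3) and (7), w.h.p. $\Delta=k$, and $H_\Delta/k^\theta\to1$ in probability. The criterion therefore holds exactly when $\theta>1$. ∎

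## S6 Normalized Laplacians and missing cells

We prove Theorem 4. Take $n=4^i$, write $\mathbf S$ for the matrix in question, and keep $r_n=(\log n)^{0.6}$. Put $E_\infty=3/2$ in case (i) and $E_\infty=8$ in case (ii).

### S6.1 The largest eigenvalue converges slowly

We first show that
$$\omega_{\max}\to E_\infty\text{ in probability},\qquad\omega_{\max}\le E_\infty-i^{-4}\quad\text{w.h.p.} \tag{13}$$

*Case (ii).* Extend a vector $f$ by zero to the deleted cells. Then
$$8|f|^2-\langle f,\mathbf Sf\rangle\ge\sum_{uv}(f_u+f_v)^2\ge\sum_{uv}(|f_u|-|f_v|)^2,$$
where the sums run over the edges of the full grid. W.h.p. every cell is within $r_n$ of a deleted cell. Telescoping along a shortest path to that cell and using Cauchy–Schwarz bounds $|f|^2$ by $Cr_n^3$ times the last sum. This proves the second claim.

Intact squares of any fixed size occur w.h.p. A checkerboard vector restricted to a large such square has Rayleigh quotient close to 8, which proves the first claim.

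*Case (i).* Let $t_T$ be the sum of $f$ over the vertices of a Delaunay triangle $T$. Each edge belongs to two triangles, so
$$\tfrac32f^T\mathbf Df-f^T\mathbf Rf=\tfrac12\sum_Tt_T^2. \tag{14}$$
If $v$ has odd degree and $u$ is a neighbor, the alternating sum of $t_T$ around $v$, starting at $uv$, equals $f_v+2f_u$. If $u$ also has odd degree, we obtain $f_u+2f_v$ in the same way. Thus the values of $f$ on a triangle containing $uv$ are bounded by $C\sum|t_T|$, summed over the triangles at $u$ and $v$.

Adjacent odd vertices occur in some configuration. Take a generic one with a vertex of degree three. Either one of its neighbors is odd, or deleting the vertex makes its three mutually adjacent neighbors odd. The resulting pattern is determined by the points in a fixed disc and is stable under small perturbations, so it has positive probability. By independence on disjoint discs, w.h.p. every vertex is within $r_n$ of such a pair.

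Adjacent triangles $T=abc$ and $T'=abc'$ satisfy $f_{c'}-f_c=t_{T'}-t_T$. Following the triangles along a generic segment from the odd pair gives $|f_x|\le C\sum|t_T|$, summed over triangles within $Cr_n$ of $x$. Cauchy–Schwarz yields $f^T\mathbf Df\le Cr_n^6\sum_Tt_T^2$. With (14), this proves the second claim.

Finally, slightly perturbed patches of the triangular lattice of any fixed size occur w.h.p. Give their three color classes the values $2,-1,-1$, and put $f=0$ outside a slightly smaller patch. Only boundary triangles contribute to (14), which proves the first claim.

### S6.2 Slow convergence leaves few eigenvalues near the top

Fix $\varepsilon\in(0,1)$. For $n=4^i$, choose $E_i$ with
$$\Pr(\omega_{\max}\le E_i)\ge\varepsilon,\qquad\Pr(\omega_{\max}\ge E_i)\ge1-\varepsilon.$$
By (13), $E_i\to E_\infty$ and $E_\infty-E_i\ge i^{-4}$ for large $i$. Therefore, for infinitely many $i$,
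$$E_i-E_{i-1}\ge2h,\qquad h=i^{-6}. \tag{15}$$
Otherwise, summing the increments would give $E_\infty-E_i=O(i^{-5})$.

Fix such an $i$, and let $L\in[i^5,2i^5)$ be a power of two. To each square of side $L$, attach the principal submatrix of $\mathbf S$ on its vertices, computed from the local graph in case (i). This matrix depends only on the configuration within $2r_n$ of the square. Call the square *exceptional* if the matrix has an eigenvalue above $E_{i-1}$, and let $q$ be the probability of this event.

The torus of area $n/4$ contains $n/(16L^2)$ squares with independent matrices. W.h.p. these are principal submatrices of its own $\mathbf S$. Hence
$$\varepsilon\le(1-q)^{n/(16L^2)}+o(1),$$
so $q\le C_\varepsilon L^2/n$.

On the torus of area $n$, use the $4n/L^2$ squares of side $L$ centered on a grid of spacing $L/2$. The expected number of exceptional squares is at most $4C_\varepsilon$, so w.h.p. they contain at most $L^3$ vertices in total.

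On the square with center $a$, put $\chi_a(x)=\prod_{l=1}^2\cos\{\pi(x_l-a_l)/L\}$, and put $\chi_a=0$ elsewhere. Then $\sum_a\chi_a^2=1$. As in the IMS localization formula (Cycon et al., 1987), the matrix $\mathbf S-\sum_a\chi_a\mathbf S\chi_a$ has entries
$$\tfrac12S_{xy}\sum_a\{\chi_a(x)-\chi_a(y)\}^2.$$
Its absolute row sums, and hence its norm, are w.h.p. at most $Cr_n^4/L^2\le h$.

Every $f$ vanishing on the exceptional squares therefore satisfies $\langle f,\mathbf Sf\rangle\le(E_{i-1}+h)|f|^2$. By the min–max principle, at most $L^3$ eigenvalues exceed $E_{i-1}+h$. With (15), this gives $N(h)\le L^3$ with probability at least $1-\varepsilon-o(1)$. On that event, Lemma 1(a) gives, for both classes,
$$\mathcal E\ge c\min\{i^{-6s},i^{-15/2}\}>(\log n)^{-6s-8}$$
for large $i$. Letting $\varepsilon$ tend to zero, and choosing a sufficiently large $i$ satisfying (15) for each value, gives the required sequence. ∎
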